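# From Episodic MDPs Back to One State: Tight Regret for General Preference Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-wise preference-based MDP, the learner shows a pair of arms at each state, sees which one wins, and moves to a state that depends on the pair. For Borda losses and known transitions, Tsuchiya, Ito, and Luo (2025) proved that the minimax regret is $\tilde\Theta((H^3SK)^{1/3}T^{2/3})$, with $H$ steps, $S$ states, $K$ arms, and $T$ episodes. We ask whether this rate can be lowered by restricting the preferences, or carried over to other objectives. For a general family of objectives and preference classes, with known state costs allowed, we show that the minimax regret is $HT\,r(S/T)$ up to one logarithmic factor. Here $r(\kappa)$ is the value of a selection problem with one state, fixed preferences, and a price $\kappa$ per comparison. Consequently, no nontrivial model in the family improves on $HS^{1/3}T^{2/3}$, and the Borda rate is already forced by stationary linear utilities. Borda is the only neutral scoring rule with sublinear regret against unrestricted preferences. For Condorcet losses, the regret has order $(H^3SK)^{1/3}T^{2/3}$, $(H^3SK^2)^{1/3}T^{2/3}$, or $HT$, depending on the transitivity assumption.

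## 1 Introduction

The difficulty of a dueling bandit problem depends on what counts as a good arm. Borda regret grows as $T^{2/3}$ under arbitrary preferences (Saha et al., 2021). The rate drops to $\sqrt T$ when preferences come from linear utilities (Gajane et al., 2015), or when regret is measured against a Condorcet winner (Saha and Gaillard, 2022).

Tsuchiya et al. (2025) introduced state-wise preference-based MDPs (PbMDPs), in which the compared pair also determines the law of the next state. They showed that for Borda losses this dependence costs a factor of $H^{1/3}$, and they left other objectives open. Experience with dueling bandits suggests that other objectives, or more structured preferences, should allow faster rates. We show that they do not, and we determine the rate that they do allow.

**Table 1.** Minimax regret under known transitions, omitting logarithms and the minimum with $HT$. Rows marked † use known state costs. SST and RST are strong and relaxed stochastic transitivity, the latter with a fixed parameter in $(1,2]$. STI is the stochastic triangle inequality. Constants in the third row depend on $K$.

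| Objective and preferences | Pair-independent transitions | General transitions | Result |
|---|---|---|---|
| Borda, arbitrary | $(H^2SK)^{1/3}T^{2/3}$ | $(H^3SK)^{1/3}T^{2/3}$ | Tsuchiya et al. |
| Borda, linear utilities | $\le\sqrt{HSKT}$ | $(H^3SK)^{1/3}T^{2/3}$ | Corollary 4 |
| Copeland or maximin, arbitrary | – | $HT$ | Corollary 5 |
| Condorcet†, SST | $\le\sqrt{HSKT}$ | $(H^3SK)^{1/3}T^{2/3}$ | Theorem 6 |
| Condorcet†, RST and STI | $\le\sqrt{HSKT}$ | $(H^3SK^2)^{1/3}T^{2/3}$ | Theorem 6 |
| Condorcet†, RST or STI alone | $\le\sqrt{HSKT}$ | $HT$ | Theorem 6 |

### 1.1 Contributions of this paper

We describe an objective and a restriction on preferences together by a *preference model*. To each model we attach a one-state game with value $r(\kappa)$. This game involves no transitions and no changing preferences.

Our main result concerns models with a finite set $\Theta$ of types that share a common point, such as the matrix in which all arms tie. For $H\ge11$, $S\ge3H$, and every $T\geq1$, the minimax regret $\mathfrak R_T$ satisfies

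$$\frac{HT}{286}\,r\Big(\frac ST\Big)\ \le\ \mathfrak R_T\ \le\ C\log(2K|\Theta|ST)\Big(HT\,r\Big(\frac ST\Big)+1\Big),$$

where $C$ is universal (Theorems 1 and 3). Neither constant depends on the model or on $K$. The lower bound embeds many copies of an arbitrary one-state game in a single MDP. The upper bound shows that this embedding is the worst case, even when preferences change adversarially.

We then evaluate $r$ to obtain the last five rows of Table 1. The second and third rows need no state costs. In particular, the second row strengthens the lower bound of Tsuchiya et al. within their own model.

### 1.2 Related work

The closest work is Tsuchiya et al. (2025). Our lower bound keeps their parallel chains and penalty states. Their instance uses a specific block preference matrix of Saha et al. (2021). Ours encodes the hard part of the problem in transition probabilities, and so applies to every model.

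Convexification governs adversarial decision making in general (Foster et al., 2022). Liu et al. (2025) treat adversaries that commit to one subset of models, and our convexification within types is an instance of theirs. Their bounds involve a complexity measure of the whole problem and an estimation term, which here has order $S\log(K|\Theta|)$. Lattimore (2022) characterizes the dependence on $T$ in partial monitoring. These results do not give matching dependence on $H$, $S$, and $K$. The recent minimax bounds for adversarial MDPs by Li and Tsuchiya (2026) and Zhang (2026) assume observed losses.

We use several known ideas:

- The upper bound combines minimax duality with information gain (Russo and Van Roy, 2016; Bubeck et al., 2015; Lattimore and Szepesvári, 2019).
- Running a procedure on a reference model is the method behind the lower bounds of Foster et al. (2023).
- Lemma 8 is a version of Hellinger subadditivity (Jayram, 2009).
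- Playing two bandit algorithms against each other is sparring (Ailon et al., 2014; Dudík et al., 2015).

## 2 Preliminaries

**Notation.** Let $K\ge2$, $[K]=\{1,\dots,K\}$, and $\mathcal A=[K]^2$. A preference matrix is a map $Q:\mathcal A\to[0,1]$ with $Q(i,j)+Q(j,i)=1$. Its margins are $\Delta(i,j)=Q(i,j)-1/2$. The squared Hellinger distance

$$\mathsf h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$$

is jointly convex and satisfies $\mathsf h^2(p,q)\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**Tabular MDPs.** The $S$ states form layers $0,\dots,H$, of which the first and last are the singletons $\{s_0\}$ and $\{s_H\}$. Actions are pairs in $\mathcal A$, and a known kernel $P$ moves the learner forward by one layer. For a Markov policy $\pi$, let $q^\pi(s)$ and $q^\pi(s,a)$ be its visit probabilities, and let $V^\pi(y)=\sum_{s,a}q^\pi(s,a)y(s,a)$. Sums over states exclude $s_H$.

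**Two standard results.** First, consider a zero-sum game with bounded payoffs in which the minimizing player has finitely many pure strategies. Its minimax value is the supremum of the Bayes risk over finitely supported priors. This follows from von Neumann's theorem and compactness.

Second, suppose that losses lie in $[0,1]$ and may depend on past plays. For every $n$, anytime Exp3 with $K$ arms has expected regret at most $2\sqrt{nK\log K}$ after $n$ rounds against each fixed arm (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

## 3 Preference models and the one-state game

**Preference models.** A *point* is a pair $z=(Q,\ell)$ consisting of a preference matrix and a vector of arm losses $\ell\in[0,1]^K$. A *preference model* is a family $(G_\theta)_{\theta\in\Theta}$ of nonempty sets of points, indexed by *types*. Write

$$\bar G=\bigcup_{\theta\in\Theta}\operatorname{conv}G_\theta .$$

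The model is *anchored* if the sets $\operatorname{conv}G_\theta$ have a common point. Every model with one type is anchored.

A scoring rule $f$ restricted to a class of matrices gives the one-type model $\{(Q,f(Q))\}$. The Borda rule is $f(Q)(i)=1-\frac1K\sum_jQ(i,j)$. In the Condorcet models of Section 6, the type is the identity of the winner.

**Protocol.** The learner knows the model, the kernel, and state costs $u(s)\in[0,1]$. Before the interaction, the adversary chooses a type $\theta_s$ for each state, and a point $(Q_{t,s},\ell_{t,s})\in G_{\theta_s}$ for each state and episode.

In episode $t$, the learner selects a Markov policy $\pi_t$ and executes it. Playing $(i,j)$ at $s$ reveals a Bernoulli outcome with mean $Q_{t,s}(i,j)$, drawn independently of the transition. It incurs the unobserved loss

$$y_t(s,(i,j))=u(s)+\tfrac12\big(\ell_{t,s}(i)+\ell_{t,s}(j)\big).$$

The regret is $\mathsf{Reg}_T=\sum_tV^{\pi_t}(y_t)-\min_\pi\sum_tV^\pi(y_t)$. Let $\mathfrak R_T$ be the supremum over $(P,u)$ of the minimax expected regret. Let $\mathfrak R^0_T\le\mathfrak R_T$ be the same quantity with $u\equiv0$. The problem of Tsuchiya et al. is $\mathfrak R_T^0$ for the unrestricted Borda rule.

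**The one-state game.** The *options* are the $K$ arms and an outside option $0$, with $\ell(0)=0$. Given known *offsets* $c\in[0,1]^{\{0,\dots,K\}}$, define

$$\operatorname{gap}(j)=\ell(j)+c(j)-\min_k\big(\ell(k)+c(k)\big).$$

Nature fixes one point $(Q,\ell)\in\bar G$. A *procedure* adaptively makes $N$ independent comparisons from $Q$, stops, and outputs an option $\hat j$. For $\kappa>0$, set

$$r(\kappa)=\sup_c\ \inf_{\text{procedures}}\ \sup_{(Q,\ell)\in\bar G}\ \mathbb E\big[\operatorname{gap}(\hat j)+\kappa N\big].$$

The function $r$ is nondecreasing and at most one. It satisfies $r(\tau\kappa)\ge\tau r(\kappa)$ for $0<\tau\le1$.

The value is unchanged if offsets may be arbitrary reals or $+\infty$, with at least one finite. To see this, shift the smallest offset to zero and truncate the others at one. This preserves the minimum total loss, and a truncated option can always be replaced by an option with offset zero. We use such offsets freely.

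## 4 Regret upper bound

**Theorem 1.** *For every anchored model with finite $\Theta$, and all $H$, $S$, and $T$,*

$$\mathfrak R_T\le C\log(2K|\Theta|ST)\,\big(HT\,r(S/T)+1\big),$$

*where $C$ is a universal constant.*

The main step converts a guarantee for the one-state game into an inequality about a single comparison.

**Lemma 2.** *Suppose that the model is anchored and $\epsilon>r(\kappa)$. Let $\nu_1,\nu_2$ be finitely supported distributions on $\bar G$, and let $\bar Q$ be any preference matrix. Set $D_i(a)=\mathbb E_{\nu_i}\mathsf h^2(Q(a),\bar Q(a))$. Then*

$$\mathbb E_{\nu_2}\max_{j\in[K]}\big(\mathbb E_{\nu_1}[\ell(j)]-\ell(j)\big)\le224\epsilon+\lambda\max_{a\in\mathcal A}\big(D_1(a)+D_2(a)\big),$$

*where $\lambda=2^{17}\Lambda\epsilon^2/\kappa$ and $\Lambda=\max\{1,\log(1/\epsilon)\}$.*

**Technical and proof overview.** By duality, we may fix a prior over adversaries. The learner usually plays the best policy for the posterior mean loss. Its regret is then at most its overestimate of the loss of the optimal policy.

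At a given state, this overestimate matters only if the optimal policy visits the state. We therefore apply Lemma 2 to the posterior and to the posterior conditioned on such a visit. The two resulting information terms need different kinds of exploration. Sampling the optimal policy from the posterior controls the first, and sampling it from the prior controls the second. Each state contributes only logarithmic entropy. The proofs are in Appendices A and B.

## 5 Regret lower bound

**Theorem 3.** *Consider any preference model, and let $S\ge3H$ and $T\ge1$.*

*(a) If $H\ge11$, then $\mathfrak R_T\ge HT\,r(S/T)/286$.*

*(b) Suppose that $\bigcup_\theta G_\theta$ contains two points whose smallest arm losses differ by $g>0$. If $H\ge11/g$, then $\mathfrak R^0_T\ge g^2HT\,r(S/T)/286$.*

*If every $G_\theta$ is convex, both bounds hold with preferences that are constant across episodes.*

In particular, for finite anchored models with convex types, changing preferences cost at most a logarithmic factor more than stationary ones, apart from the additive term in Theorem 1.

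**Proof overview.** The MDP has $\Theta(S/H)$ chains, each containing $\Theta(H)$ copies of the one-state game. A diagonal pair $(j,j)$ selects option $j$ and reveals nothing. The transition that follows charges the offset $c(j)$ in expectation. Every informative pair leads to a penalty of order $H$.

Each copy is available in about $HT/S$ episodes, so the effective price of a comparison is $H/(HT/S)=S/T$. Summing over the $\Theta(S)$ copies gives the theorem. The proof is in Appendix C.

## 6 Consequences for specific objectives

The proofs for this section are in Appendix D.

### 6.1 Restricting the preferences

A matrix has *linear utilities* if $Q(i,j)=(1+v_i-v_j)/2$ for some $v\in[0,1]^K$.

**Corollary 4.** *(a) Suppose that some $G_\theta$ contains two points whose losses differ by $b>0$ at some arm. For $H\ge11$ and $S\ge3H$,*

$$\mathfrak R_T=\Omega\big(b\min\{HT,HS^{1/3}T^{2/3}\}\big).$$

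*(b) Let $K\ge2$, $H\ge88$, and $S\ge3H$. For Borda losses with linear utilities, or with Bradley–Terry preferences,*

$$\mathfrak R^0_T=\tilde\Theta\big(\min\{HT,(H^3SK)^{1/3}T^{2/3}\}\big).$$

*The lower bound in (b) holds for stationary preferences.*

An anchored model that fails the hypothesis of (a) has a single known loss vector, and hence zero regret. Thus no anchored model has a nonzero rate below $HS^{1/3}T^{2/3}$ for $T\ge S$.

### 6.2 Other scoring rules

A scoring rule is *neutral* if relabeling the arms relabels their losses in the same way.

**Corollary 5.** *Let $f$ be any scoring rule, with unrestricted preferences, and fix $H\ge11$ and $S\ge3H$. If $f$ is affine, then $\mathfrak R_T=\tilde O(T^{2/3})$. Otherwise $\mathfrak R_T=\Omega(HT)$, with a constant depending only on $f$. A neutral rule is affine exactly when it is a constant plus a multiple of the Borda rule.*

*If $f$ is not affine and $\min_jf(Q)(j)$ is not constant, then also $\mathfrak R^0_T=\Omega(HT)$ for all sufficiently large $H$ and $S\geq3H$.*

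For $K\ge3$, the last statement covers the Copeland loss $\frac1K|\{i:\Delta(i,j)>0\}|$ and the maximin loss $\max_i\Delta(i,j)$. Both are nonnegative and vanish when all arms tie. Both are positive at every arm for a cyclic matrix. The corollary is a learning analogue of axiomatic characterizations of the Borda rule, such as that of Young (1974).

### 6.3 Condorcet losses

A point has type $w\in[K]$ if $\ell(j)=\Delta(w,j)$ and there is a total order $\succ$, with $w$ on top, such that $\Delta(i,j)\ge0$ whenever $i\succ j$. The order below $w$ may change across episodes.

Following Yue and Joachims (2011) and Yue et al. (2012), we consider two further conditions, imposed for all $w\succ j\succ k$:

$$\mathrm{RST}_\gamma:\quad\gamma\Delta(w,k)\ge\max\{\Delta(w,j),\Delta(j,k)\},$$

$$\mathrm{STI}:\quad\Delta(w,k)\le\Delta(w,j)+\Delta(j,k).$$

The case $\gamma=1$ is SST for triples containing the winner. The matrix in which all arms tie anchors each of these models.

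State costs are essential here. Without them, showing the winner at every state has loss zero, and the learner has no reason to care where it goes.

**Theorem 6.** *Let $K\ge3$, $1\le\gamma\le2$, $H\ge11$, and $S\ge3H$. Up to logarithmic factors, $\mathfrak R_T$ equals*

1. *$HT$ under STI alone;*
2. *$\min\{HT,\ (H^3SK)^{1/3}T^{2/3}+(\gamma-1)HT\}$ under $\mathrm{RST}_\gamma$ alone;*
3. *$\min\{HT,\ (H^3SK)^{1/3}T^{2/3}+(\gamma-1)HT,\ (H^3SK^2)^{1/3}T^{2/3}\}$ under both.*

*The lower bounds lose no logarithm, and they hold for stationary preferences with strict total orders.*

A strict Condorcet winner is the unique von Neumann winner. Item 1 therefore also gives linear regret when the loss of an arm is the margin by which a von Neumann winner beats it.

For comparison, the following bound is a direct application of sparring.

**Proposition 7.** *If $P$ does not depend on the pair, then regret $O(\sqrt{HSKT\log K})$ is attainable for every Condorcet model above, and for Borda losses with linear utilities.*

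Pair-dependent transitions can thus raise the regret from $\sqrt T$ to $T^{2/3}$, or even to $T$.

## 7 Conclusion and future work

We reduced the minimax regret of state-wise PbMDPs to the value of a stationary one-state game. The reduction shows that the dependence of the Borda rate on $H$, $S$, and $T$ cannot be improved by any nontrivial anchored model, and it identifies which objectives attain that rate.

Several limitations remain. Theorem 1 uses duality and gives no efficient algorithm. It also assumes known transitions and finitely many types with a common point. Finally, we have not tried to remove the logarithmic factor or to optimize the thresholds on $H$.

## Appendix A. The one-state game

### A.1 Change of measure

**Lemma 8.** *Consider a procedure that makes at most $n$ comparisons, of which $N_a$ use the pair $a$. Let $\mathbb P$ and $\bar{\mathbb P}$ be its laws under $Q$ and $\bar Q$. For every event $E$,*

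$$\sqrt{\bar{\mathbb P}(E)}\le\sqrt{\mathbb P(E)}+\Big(\sum_a\bar{\mathbb E}[N_a]\,\mathsf h^2(Q(a),\bar Q(a))\Big)^{1/2}.$$

*Proof.* Work under $\bar{\mathbb P}$. Let $X_k$ be the square root of the likelihood ratio of the first $k$ outcomes, with $X_0=1$ and $X_k$ frozen after stopping.

When the pair $a$ is compared, $X_k=X_{k-1}Y$. Conditionally on the past, $\bar{\mathbb E}Y^2\le1$ and $\bar{\mathbb E}Y=1-\delta/2$, where $\delta=\mathsf h^2(Q(a),\bar Q(a))$. Put $\psi(x)=(1-x)_+^2$. For $0\le x\le1$,

$$\bar{\mathbb E}\psi(xY)\le1-2x(1-\delta/2)+x^2\le\psi(x)+\delta.$$

For $x>1$, the same conclusion follows from $\psi(xY)\le\psi(Y)$. Hence $\bar{\mathbb E}\psi(X_n)$ is at most the sum in the statement.

Now take $L^2(\bar{\mathbb P})$ norms in $\mathbf 1_E\le\mathbf 1_EX_n+(1-X_n)_+$, and use $\bar{\mathbb E}[\mathbf 1_EX_n^2]\le\mathbb P(E)$. ∎

### A.2 Choosing an option without data

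For a finitely supported distribution $\nu$ on $\bar G$ and a preference matrix $\bar Q$, write

$$D=\max_a\mathbb E_\nu\mathsf h^2(Q(a),\bar Q(a)).$$

Given offsets and a distribution $\sigma$ on options, call a point *$x$-bad* if $\sigma\{j:\operatorname{gap}(j)\ge x\}>1/4$ at that point.

**Lemma 9.** *Let $\epsilon>r(\kappa)$, and fix any offsets.*

*(a) For some $\sigma$, the $16\epsilon$-bad points have $\nu$-measure at most $256\epsilon D/\kappa$.*

*(b) Suppose that the model is anchored, and put $\beta=2^{12}\epsilon^2D/\kappa$. For every $x\ge16\epsilon$, there is a $\sigma$ for which the $x$-bad points have $\nu$-measure at most $\beta/x$.*

*Proof.* (a) Take a procedure with worst-case risk at most $\epsilon$. If it requests more than $n=\lfloor16\epsilon/\kappa\rfloor$ comparisons, stop it and output an arbitrary option. At every point of $\bar G$, Markov's inequality applied to $\operatorname{gap}(\hat j)+\kappa N$ shows that the truncated procedure has gap at least $16\epsilon$ with probability at most $1/16$.

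Let $\sigma$ be its output law under $\bar Q$. By Lemma 8, a point can be bad only if

$$\sum_a\bar{\mathbb E}[N_a]\,\mathsf h^2(Q(a),\bar Q(a))>1/16.$$

The left side has $\nu$-mean at most $nD$. Markov's inequality bounds the measure of the bad points by $16nD\leq256\epsilon D/\kappa$.

(b) Let $z^0=(Q^0,\ell^0)$ be a common point, and put $\tau=16\epsilon/x\le1$. The map $z\mapsto(1-\tau)z^0+\tau z$ sends $\bar G$ into itself. Apply it to $\nu$, replace $\bar Q$ by $(1-\tau)Q^0+\tau\bar Q$, and replace $c$ by $\tau c-(1-\tau)\ell^0$.

Every gap is multiplied by $\tau$. By joint convexity, the new value of $D$ is at most $\tau D$. Part (a) now gives the bound $256\epsilon\tau D/\kappa=\beta/x$. ∎

**Lemma 10.** *With the convention $\kappa/0=\infty$, the following hold for every model.*

*(a) If, for some offsets, each fixed option has gap at least $x$ with $\nu$-probability at least $1/2$, then*

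$$r(\kappa)\ge\min\{x/16,\ \kappa/(1024D)\}.$$

*(b) If $\nu$ is uniform on two points whose losses differ by $b$ at some arm, then this bound holds with $x=b/2$.*

*Proof.* (a) Suppose that some $\epsilon$ lies strictly between $r(\kappa)$ and the stated minimum. Draw an option from the distribution in Lemma 9(a), independently of the point. The probability that its gap is at least $16\epsilon$ is at least $1/2$ by assumption. It is also at most $1/4+256\epsilon D/\kappa<1/2$, a contradiction.

(b) Give that arm offset zero, give the outside option the average of the two losses, and set all other offsets to $\infty$. Then apply (a). ∎

### A.3 Proof of Lemma 2

Let $\nu=(\nu_1+\nu_2)/2$, so that $D=\frac12\max_a(D_1(a)+D_2(a))$. Let $\beta$ be as in Lemma 9(b).

**Concentration about a median.** Fix arm offsets, not all infinite. Put $F=\min_{j\in[K]}(\ell(j)+c(j))$, and let $m$ be a median of $F$ under $\nu$. We claim that for $x\ge16\epsilon$,

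$$\nu(F\ge m+2x)\le\beta/x,\qquad\nu(F\le m-2x)\le\beta/x.\tag{1}$$

Apply Lemma 9(b) with $c(0)=m+x$. If $\sigma(0)>1/4$, every point with $F\le m$ is $x$-bad. Otherwise, every point with $F\ge m+2x$ is $x$-bad. So one of these two events has measure at most $\beta/x$. Since

$$\nu(F\ge m+2x)\le1/2\le\nu(F\le m),$$

the first inequality in (1) follows in both cases. The second follows in the same way with $c(0)=m-x$.

Since $|F-m|\le1$, integrating the tail bound (1) gives

$$\mathbb E_\nu|F-m|\le32\epsilon+4\beta\Lambda.\tag{2}$$

Taking only one finite offset shows that (1) and (2) also hold for each $\ell(j)$ and a median $m_j$ of it.

**Simultaneous control of the arms.** Now take $F=\min_{j\in[K]}(\ell(j)-m_j)$, with median $m$, and put $x=16\epsilon+8\beta$. Then $\beta/x\le1/8$. We claim that $m>-3x$.

Suppose not. Apply Lemma 9(b) with $c(j)=-m_j$ and $c(0)=\infty$, and draw $\hat j\sim\sigma$ independently of the point. With probability at least $(\frac12-\frac18)\cdot\frac34=\frac9{32}$, we have both $F\le m$ and $\operatorname{gap}(\hat j)<x$. On this event, $\hat j\in[K]$ and $\ell(\hat j)\le m_{\hat j}-2x$. By (1) and independence, the latter has probability at most $1/8$, a contradiction.

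Combining $m>-3x$ with (2), we obtain

$$\mathbb E_\nu(-F)_+\le3x+32\epsilon+4\beta\Lambda\le80\epsilon+28\beta\Lambda.\tag{3}$$

**Combining the bounds.** At every point,

$$\max_j\big(\mathbb E_{\nu_1}[\ell(j)]-\ell(j)\big)\le\max_j\mathbb E_{\nu_1}|\ell(j)-m_j|+(-F)_+.$$

Since $\nu_1,\nu_2\le2\nu$, (2) and (3) bound the $\nu_2$-expectation of the right side by $224\epsilon+64\beta\Lambda$. Substituting the values of $\beta$ and $D$ completes the proof. ∎

## Appendix B. Proof of the regret upper bound (Theorem 1)

Fix $P$ and $u$, and set

$$\kappa=\frac ST,\qquad\epsilon=r(\kappa)+\frac1{HT},\qquad\iota=\log(2K|\Theta|ST),\qquad\rho=\frac{\epsilon\iota}H.$$

We prove that the regret is $O(\iota\epsilon HT)$. If $\epsilon\iota\ge1/2$, the trivial bound $2HT$ suffices, so assume that $2\rho H<1$. Since $H\le S$, the constants in Lemma 2 satisfy $\Lambda\le\iota$ and $\lambda\le2^{17}\iota\epsilon^2T/S$.

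There are finitely many deterministic rules mapping histories to deterministic policies. By the minimax theorem, it suffices to bound the Bayes regret for each finitely supported prior on the adversary's choice $\xi$. Let $\pi^*=\pi^*(\xi)$ be a deterministic optimal policy, and write $q^*=q^{\pi^*}$.

**Strategy.** The learner keeps one record $O_t$ per episode and discards all other observations. Let $\mathcal F_t$ be generated by $O_1,\dots,O_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, and define

$$d(s)=\mathbb E[q^*(s)],\qquad p_t(s)=\mathbb E_t[q^*(s)].$$

For each state, an $\mathcal F_{t-1}$-measurable pair $a_t(s)$ is specified below. In episode $t$, the learner uses fresh randomness to act as follows.

- With probability $\rho H$, it draws $\pi'$ from the prior law of $\pi^*$. With probability $\rho H$, it draws $\pi'$ from the posterior law. In either case, it draws $h$ uniformly from $\{0,\dots,H-1\}$ and follows $\pi'$, except that it plays $a_t(s)$ at states $s$ in layer $h$. It records the state visited in layer $h$ and the outcome there. We call this state *probed*.
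- Otherwise, it plays a deterministic policy $\hat\pi_t$ minimizing $V^\pi(\mathbb E_t[y_t])$, and the record is empty.

Given $\mathcal F_{t-1}$, the location of the probe is independent of $\xi$. The state $s$ is probed with probability $\rho(d(s)+p_t(s))$.

**Regret decomposition.** By linearity and the choice of $\hat\pi_t$,

$$\mathbb E\,V^{\hat\pi_t}(y_t)=\mathbb E\,V^{\hat\pi_t}(\mathbb E_t[y_t])\le\mathbb E\,V^{\pi^*}(\mathbb E_t[y_t]).$$

A probing episode costs at most $2H$ more than $\hat\pi_t$. Therefore

$$\mathbb E[\mathsf{Reg}_T]\le4\rho H^2T+\sum_sW_s,\tag{4}$$

where

$$W_s=\sum_t\mathbb E\big[q^*(s)\,(\mathbb E_t[y_t]-y_t)(s,\pi^*(s))\big].$$

**Regret at one state.** Fix $s$, and drop it from $d$, $p_t$, and $a_t$. Given $\xi$, draw $B\sim\mathrm{Ber}(q^*(s))$, and let $J$ be a uniformly chosen coordinate of the pair $\pi^*(s)$. These auxiliary variables are conditionally independent of each other and of the interaction.

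The variable $Z=(\theta_s,B,J)$ takes at most $2K|\Theta|$ values. Moreover, $\Pr[B=1]=d$ and $\Pr[B=1\mid\mathcal F_{t-1}]=p_t$. Define

$$(Q_t^Z,\ell_t^Z)=\mathbb E\big[(Q_{t,s},\ell_{t,s})\mid\mathcal F_{t-1},Z\big],\qquad(\bar Q_t,\bar\ell_t)=\mathbb E_t\big[(Q_{t,s},\ell_{t,s})\big].$$

The first of these points lies in $\bar G$, because $Z$ fixes the type. The state cost cancels in $W_s$, and so

$$W_s=\sum_t\mathbb E\big[B\,(\bar\ell_t(J)-\ell_t^Z(J))\big].$$

Let $\nu_1$ be the law of $(Q_t^Z,\ell_t^Z)$ given $\mathcal F_{t-1}$. Let $\nu_2$ be its law given also $B=1$, with $\nu_2=\nu_1$ if $p_t=0$. Note that $\mathbb E_{\nu_1}[\ell]=\bar\ell_t$.

Use $\bar Q_t$ as the reference matrix in Lemma 2, and choose $a_t$ to maximize $D_1(a)+D_2(a)$. This choice depends only on the strategy in earlier episodes, so the definition is not circular. Put $\delta_t=\mathsf h^2(Q_t^Z(a_t),\bar Q_t(a_t))$. Then $D_1(a_t)=\mathbb E_t[\delta_t]$ and $p_tD_2(a_t)=\mathbb E_t[B\delta_t]$. Lemma 2 gives

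$$W_s\le224\epsilon Td+\lambda\sum_t\mathbb E[p_t\delta_t]+\lambda\sum_t\mathbb E[B\delta_t].\tag{5}$$

**Information at one state.** Fix a value $\zeta$ of $Z$ with positive probability. The likelihood ratio between the law of $(O_1,\dots,O_T)$ given $Z=\zeta$ and its unconditional law is at most $1/\Pr[Z=\zeta]$. Their KL divergence is therefore at most $\log(1/\Pr[Z=\zeta])$.

Given $\mathcal F_{t-1}$, the probe location has the same distribution under both laws. When $s$ is probed, the outcome means are $Q_t^\zeta(a_t)$ and $\bar Q_t(a_t)$. The chain rule and $\mathrm{kl}\ge\mathsf h^2$ give

$$\rho\sum_t\mathbb E\big[(d+p_t)\,\delta_t\,\mathbf 1\{Z=\zeta\}\big]\le\Pr[Z=\zeta]\log\frac1{\Pr[Z=\zeta]}.$$

Sum this first over all $\zeta$, and then over only the $K|\Theta|$ values with $B=1$. For $d>0$, concavity of the logarithm yields

$$\rho\sum_t\mathbb E[p_t\delta_t]\le\log(2K|\Theta|),\qquad\rho d\sum_t\mathbb E[B\delta_t]\le d\log\frac{K|\Theta|}d.\tag{6}$$

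**Summing over the states.** If $d\ge1/(ST)$, then (5) and (6) give $W_s\le224\epsilon Td+2\lambda\iota/\rho$. Otherwise, $W_s\le Td\le1/S$. Since $\sum_sd(s)=H$, (4) gives

$$\mathbb E[\mathsf{Reg}_T]\le4\rho H^2T+224\epsilon HT+\frac{2S\lambda\iota}\rho+1\le(2^{18}+229)\,\iota\epsilon HT.$$

This completes the proof. ∎

## Appendix C. Proof of the regret lower bound (Theorem 3)

We prove both parts together, setting $g=1$ in part (a).

**Cheap and expensive states.** In part (b), a *cheap* state always carries the one of the two given points with the smaller minimum loss, and an *expensive* state carries the other. In part (a), both carry the same fixed point, with state costs $0$ and $1$ respectively.

Let $\alpha$ be the smallest arm loss at a cheap state, attained by arm $i_0$. The smallest pair loss at an expensive state is then $\alpha+g$. Fix an arm $i_1\ne i_0$, and write its loss at a cheap state as $\alpha+b$, with $b\in[0,1]$. We call loss minus $\alpha$ the *excess* of a step.

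Set

$$k=\Big\lceil\frac2g\Big\rceil,\qquad L=\Big\lfloor\frac{H-1}{2k+4}\Big\rfloor,\qquad R=H-1-(k+2)L,\qquad M=\Big\lfloor\frac{S-2}{3(H-1)}\Big\rfloor.$$

We have $k+2\le5/g$, and the assumptions give $L,M\ge1$ and $S\ge33$. Using $\lfloor v\rfloor\ge v/2$ for $v\ge1$, we obtain

$$L\ge\frac{gH}{22},\qquad R\ge\frac{H-1}2,\qquad RM\ge\frac{S-2}{12}\ge\frac S{13}.\tag{7}$$

Put $\kappa'=gRM/T$, and fix $\eta>0$. Choose offsets $c\in[0,1]^{K+1}$ for which the one-state game at price $\kappa'$ has value above $r(\kappa')-\eta$. By the minimax theorem, some finitely supported prior $\mu$ on $\bar G$ satisfies

$$\mathbb E_\mu[\operatorname{gap}(\hat j)+\kappa'N]\ge r(\kappa')-\eta\tag{8}$$

for every procedure that makes at most $T$ comparisons.

**States and transitions.** The initial state is cheap and leads uniformly to one of $M$ chains. Each chain has $L$ blocks of $k+2$ layers, followed by a path of $R$ cheap states. Alongside it runs a *penalty track* of expensive states, which cannot be left before the episode ends.

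A block consists of the following layers.

1. The first layer contains a cheap *gate*. The pair $(i_1,i_1)$ leads to a *decision state* $x$, whose state cost is zero. Every other pair leads to a cheap *bypass state*.
2. The second layer contains $x$ and the bypass state. At $x$, a pair $(j,j)$ leads to the expensive lane with probability $(\alpha+c(j))/(kg)$, and otherwise to the cheap lane. Every off-diagonal pair at $x$ leads to the penalty track. At the bypass state, every pair leads to the expensive lane with probability $(b+c(0))/(kg)$, and otherwise to the cheap lane.
3. The last $k$ layers contain the two lanes, which are paths of $k$ expensive states and $k$ cheap states. Both lead to the next gate, or to the final cheap path after the last block.

These probabilities are valid because $kg\ge2$. Each chain uses at most three states per layer, so at most $2+3M(H-1)\le S$ states are used. We add unreachable states if necessary.

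**Random choice of the preferences.** Draw $z_x=(Q_x,\ell_x)\sim\mu$ independently for the $LM$ decision states. Write $z_x$ as a finite convex combination of points of one $G_\theta$. Independently for each episode, draw the point at $x$ from this combination. All draws are made before the interaction. If $G_\theta$ is convex, we simply use $z_x$ in every episode.

Each state is visited at most once per episode. Given $(z_x)_x$, the observations therefore have the same law as if $z_x$ were always used. Also, $\pi_t$ is independent of the draws for episode $t$. We may thus evaluate the learner, and any comparator that depends only on $(z_x)_x$, using the mean losses $\ell_x$. Let $y$ denote the resulting loss function.

**Loss in one block.** Conditionally on the chain being entered, say that a policy takes option $j\in[K]$ at $x$ if it reaches $x$ and plays $(j,j)$. In all other cases it takes option $0$. The expected excess within the block is bounded below as follows.

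| Case | Lower bound on expected excess |
|---|---|
| Option $j\in[K]$ | $b+(\ell_x(j)-\alpha)+(\alpha+c(j))=b+\ell_x(j)+c(j)$ |
| Bypass | $b+c(0)$ |
| Off-diagonal pair at $x$ | $b-\alpha+kg\ge b+c(0)$ |
| Already on the penalty track | $(k+2)g\ge b+c(0)$ |

The first two bounds are attained by using a best pair at every other step. An off-diagonal pair at a decision state adds at least $gR$ in the final $R$ layers. Such a pair is played at most once per episode.

Let $\pi^\circ$ take a best option in every block, using the bypass for option $0$, and use best pairs elsewhere. Let $\sigma_x^\pi$ be the conditional distribution of the option taken by $\pi$ at $x$. Let $n_x^\pi$ be the unconditional probability that $\pi$ plays an off-diagonal pair at $x$. Then

$$V^\pi(y)-V^{\pi^\circ}(y)\ge\sum_x\Big(\frac1M\sum_{j=0}^K\sigma_x^\pi(j)\operatorname{gap}_x(j)+gR\,n_x^\pi\Big).\tag{9}$$

**Reduction to the one-state game.** Fix a learning algorithm and a decision state $x$. We build a procedure for an unknown point $z_x\sim\mu$.

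The procedure draws the other points itself and simulates all $T$ episodes. It buys a comparison whenever an off-diagonal pair is played at $x$. It simulates diagonal comparisons with fair coins. Finally, it draws $t$ uniformly from $[T]$ and outputs $\hat j\sim\sigma_x^{\pi_t}$, which it can compute from $\pi_t$ and the kernel.

This procedure makes $N\le T$ comparisons, with $\mathbb E N=\sum_t\mathbb E\,n_x^{\pi_t}$. Hence the term for $x$ in (9), summed over episodes, has expectation

$$\frac TM\,\mathbb E\big[\operatorname{gap}_x(\hat j)+\kappa'N\big]\ge\frac TM\big(r(\kappa')-\eta\big),$$

by (8). Summing over the $LM$ decision states shows that the average regret is at least $LT(r(\kappa')-\eta)$. Some realization of the adversary's draws attains this bound. Letting $\eta\to0$ and using (7), the minimax regret is at least

$$LT\,r(\kappa')\ge\frac{gHT}{22}\,r\Big(\frac{gS}{13T}\Big)\ge\frac{g^2HT}{286}\,r\Big(\frac ST\Big).$$

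This completes the proof. ∎

## Appendix D. Deferred proofs for specific objectives

When we claim a stationary lower bound, we apply Theorem 3 to the submodel whose types are the singletons of the points used in the proof.

### D.1 Proof of Corollary 4

(a) Let $z,z'$ be the two points, and put $\delta=\min\{1,\kappa^{1/3}\}$. Let $\nu$ be uniform on the points $\frac{1\pm\delta}2z+\frac{1\mp\delta}2z'$, and let $\bar Q$ be the midpoint matrix.

Each entry of either matrix differs from the corresponding entry $q$ of $\bar Q$ by at most $\delta\min\{q,1-q\}$. Hence $D\le\delta^2$. The two losses differ by $\delta b$ at some arm, so Lemma 10(b) gives $r(\kappa)\ge b\delta/1024$. Now apply Theorem 3(a).

(b) For $m\in[K]$ and $x\in[0,1/4]$, the *spike matrix* has $\Delta(m,j)=x$ for all $j\ne m$, and ties between all other arms. It is both a linear-utility matrix and a Bradley–Terry matrix. The Borda loss of $m$ is smaller than that of every other arm by exactly $x$.

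Let $m$ be uniform, and let $\bar Q$ be the all-ties matrix. Use offset zero for the arms and $\infty$ for the outside option. Each option has gap at least $x$ with probability at least $1/2$. A fixed pair contains $m$ with probability at most $2/K$, so $D\le8x^2/K$. With $x=\frac14\min\{1,(K\kappa)^{1/3}\}$, Lemma 10(a) gives

$$r(\kappa)=\Omega\big(\min\{1,(K\kappa)^{1/3}\}\big).\tag{10}$$

The smallest Borda losses of the all-ties matrix and of a spike with $x=1/4$ differ by $(K-1)/(4K)\ge1/8$. Theorem 3(b) now gives the lower bound.

The upper bound is Theorem 1 of Tsuchiya et al. (2025). It gives regret $O(\min\{HT,(H^3SK\log(SK))^{1/3}T^{2/3}\})$ for Borda losses, arbitrary preferences, and known transitions. ∎

### D.2 A plug-in bound and the proof of Corollary 5

Suppose that $\|\ell-\ell'\|_\infty\le A\|Q-Q'\|_\infty$ for all points of $\bar G$, where $A\ge1$. Compare every pair $n$ times. Choose a point of $\bar G$ whose matrix is nearest to the empirical matrix in the sup norm, up to an additive $n^{-1/2}$. Output its best option.

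By Hoeffding's inequality, the expected gap is $O(A\sqrt{\log K/n})$, and the comparisons cost at most $\kappa K^2n$. Optimizing $n$, and using $r\le1$ when $K^2\kappa>1$, gives

$$r(\kappa)=O\big(A(K^2\kappa\log K)^{1/3}\big).\tag{11}$$

*Proof of Corollary 5.* If $f$ is affine, its graph is convex and (11) applies. Theorem 1 gives the upper bound.

If $f$ is not affine, there are $Q,Q'$ and $\tau\in(0,1)$ with

$$f(\tau Q+(1-\tau)Q')\ne\tau f(Q)+(1-\tau)f(Q').$$

Thus $\bar G$ contains two points with the same matrix whose losses differ by some $b>0$. Lemma 10(b) with $D=0$ gives $r(\kappa)\ge b/32$ for all $\kappa$. The two parts of Theorem 3 give the two lower bounds.

Finally, let $f$ be neutral and affine, and write $f(Q)(i)$ as a constant plus a linear combination of margins. Swapping two arms $j,k\ne i$ changes the sign of $\Delta(j,k)$ and leaves $f(Q)(i)$ unchanged. Applying this to a matrix in which all other pairs tie shows that the coefficient of $\Delta(j,k)$ is zero. By neutrality, the constant and the coefficient of $\Delta(i,j)$ do not depend on $i$ or $j$. Hence $f$ is a constant plus a multiple of the Borda rule. The converse is immediate. ∎

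### D.3 Proof of Theorem 6

By Theorems 1 and 3, it suffices to bound $r(\kappa)$ and substitute $\kappa=S/T$. The bound $r\le1$ holds throughout.

**Upper bound under RST.** Every point of type $w$ satisfies $\Delta(i,j)\le\gamma\ell(j)$ for all arms $i,j$. This is RST when $w\succ i\succ j$, and it is immediate otherwise. Since $\ell(j)\le1/2$,

$$\Delta(w,j)=\ell(j),\qquad\Delta(i,j)\le\ell(j)+(\gamma-1)/2.$$

These conditions are preserved by convex combinations.

Consider the zero-sum game with payoffs $\Gamma(i,j)=\Delta(i,j)+c(j)$ and $\Gamma(i,0)=c(0)$. One comparison gives a bounded unbiased estimate of an entry. For $n$ rounds, run Exp3 for a maximizing player $i_t\in[K]$ and for a minimizing player $j_t\in\{0,\dots,K\}$. If $j^*$ is a best option, their guarantees give

$$\mathbb E\sum_t\Gamma(w,j_t)\le\mathbb E\sum_t\Gamma(i_t,j^*)+O\big(\sqrt{nK\log K}\big).$$

Outputting $j_t$ for a uniform $t$ therefore has expected gap at most $(\gamma-1)/2+O(\sqrt{K\log K/n})$. Optimizing $n$ yields

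$$r(\kappa)=O\big(\gamma-1+(K\kappa\log K)^{1/3}\big).$$

**Upper bound under both conditions.** We claim that for all arms $i,j$,

$$\ell(j)\le\Delta(i,j)+4\ell(i).\tag{12}$$

This is immediate if $i=j$ or if either arm is $w$. If $w\succ i\succ j$, it follows from STI. If $w\succ j\succ i$, RST bounds both $\ell(j)$ and $\Delta(j,i)$ by $2\ell(i)$. Since (12) is linear, it holds throughout $\bar G$.

Take points $(Q,\ell)$ and $(Q',\ell')$ of types $w$ and $w'$, and put $\delta=\|Q-Q'\|_\infty$. Then

$$\ell(w')=\Delta(w,w')\le\Delta'(w,w')+\delta\le\delta.$$

Applying (12) with $i=w'$ gives $\ell(j)\le\ell'(j)+5\delta$. By symmetry, (11) holds with $A=5$.

**Lower bound common to all cases.** A spike matrix with winner $m$ satisfies $\mathrm{RST}_1$ and STI. Its Condorcet loss is zero at $m$ and $x$ elsewhere. The proof of (10) therefore applies unchanged.

**Lower bound under STI alone.** Let $\Delta(1,k)=1/4$ for $k\ge3$, with all other pairs tied. This matrix satisfies STI for each of the orders

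$$1\succ3\succ\dots\succ K\succ2\qquad\text{and}\qquad2\succ1\succ3\succ\dots\succ K.$$

Arm $3$ has loss $1/4$ under the first order and zero under the second. Lemma 10(b) with $D=0$ gives $r(\kappa)\ge1/128$.

**Lower bound under RST alone.** Let $\Delta(1,k)=1/4$ and $\Delta(2,k)=1/(4\gamma)$ for $k\ge3$, with all other pairs tied. This matrix satisfies $\mathrm{RST}_\gamma$ for both $1\succ2\succ3\succ\cdots$ and $2\succ1\succ3\succ\cdots$.

The two losses of arm $3$ differ by at least $(\gamma-1)/8$. Lemma 10(b) gives $r(\kappa)\ge(\gamma-1)/256$. Together with (10), this proves item 2.

**Lower bound under both conditions.** By (10), we may assume that $\gamma>1$. Let $U=\{1,\dots,\lfloor K/2\rfloor\}$ and $U'=[K]\setminus U$. In the reference matrix $\bar Q$, arms within each group tie, and every arm of $U$ beats every arm of $U'$ by margin $1/4$.

Draw $(w,m)$ uniformly from $U\times U'$, and lower the single margin $\Delta(w,m)$ by

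$$x=\tfrac18\min\{\gamma-1,(K^2\kappa)^{1/3}\}.$$

Order $U$ before $U'$, with $w$ first and $m$ last. Consider a triple $w\succ j\succ k$. If $k\in U$, all three margins vanish. If $k\in U'$, RST follows from $\gamma(1/4-x)\ge1/4$. In this case STI also holds, because one of $\Delta(w,j)$ and $\Delta(j,k)$ equals $1/4$.

Use offset zero on $U'$ and $\infty$ elsewhere. The best option is $m$, and every other option has gap at least $x$. Since $|U'|\ge2$, the hypothesis of Lemma 10(a) holds. A fixed pair is perturbed with probability at most $1/(|U||U'|)\le9/(2K^2)$, so $D\le24x^2/K^2$. Since $K^2\kappa\ge512x^3$, the lemma gives $r(\kappa)\ge x/48$. Together with (10), this proves item 3.

**Strict orders.** In each construction, add $\eta>0$ to $\Delta(i,j)$ for all $i\succ j$. This makes the order strict and preserves RST and STI. The finite gaps and the quantity $D$ are continuous in $\eta$. Letting $\eta\to0$ gives the same bounds for the submodel of strictly ordered matrices. ∎

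### D.4 Proof of Proposition 7

At each state, run two copies of Exp3 to choose the left arm $i_t$ and the right arm $j_t$. A copy incurs loss one when its arm loses. The visit times are independent of these choices, so we may condition on them.

Adding the two guarantees over the $n_s$ visits to $s$ gives, for every fixed arm $w$,

$$\mathbb E\sum_{t:\,s\text{ visited}}\big(\Delta_{t,s}(w,i_t)+\Delta_{t,s}(w,j_t)\big)\le4\sqrt{n_sK\log K}.$$

Take $w$ to be the winner in a Condorcet model, or the arm with the smallest cumulative loss in the linear-utility model. In both cases, $\Delta_{t,s}(w,j)=\ell_{t,s}(j)-\ell_{t,s}(w)$, and playing $(w,w)$ at each state is optimal. State costs cancel from the regret. Finally, $\sum_sn_s=HT$, and the Cauchy–Schwarz inequality completes the proof. ∎

## References

- N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.
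- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
- S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. COLT, 2015.
- D. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063, 2022.
- P. Gajane, T. Urvoy, and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. ICML, 2015.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
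- T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- A. Saha, T. Koren, and Y. Mansour. Adversarial dueling bandits. ICML, 2021.
- T. Tsuchiya, S. Ito, and H. Luo. From dueling bandits to episodic MDPs: Learning with adversarial preference feedback. arXiv:2507.11706, 2025.
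- H. P. Young. An axiomatization of Borda's rule. *Journal of Economic Theory*, 1974.
- Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.
- Y. Yue and T. Joachims. Beat the mean bandit. ICML, 2011.
- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
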